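# On the Sample Complexity of Instance-Optimal Metric Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric voting with $m$ candidates, linear programming finds the candidate, or the lottery, of least distortion for any given preference profile. We ask how close one can come to this instance-optimal value from $N$ randomly sampled ballots, with success probability at least $3/4$. When a single candidate must be chosen, there is a sharp threshold at $9/7$. For every fixed $\varepsilon>0$, a factor of $9/7+\varepsilon$ is achievable from $O(\log m)$ ballots, whereas a factor of $9/7-\varepsilon$ requires $\Omega(m/\log m)$ ballots. For candidates and lotteries alike, $O(m)$ ballots give a factor of $1+\varepsilon$, and $\Omega(\log m)$ are needed for a factor of $3-\varepsilon$. For lotteries, every fixed factor below $35/33$ requires $\Omega(m/\log m)$ ballots. In contrast, the optimal worst-case randomized distortion, whose value is still unknown, can be attained to within $\varepsilon$ from $O(\log m)$ ballots in time nearly linear in $m$.

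## 1 Introduction

A voting rule sees how the voters rank the candidates, but not what each outcome would cost them. *Distortion* [15] measures the price of this missing information. In the metric setting [2], costs are distances in an unknown metric space. The distortion of a candidate, or of a lottery over candidates, is the largest ratio of its expected total cost to the optimal cost, over all metrics that agree with the rankings.

Most work concerns the worst profile. Every profile has a candidate of distortion at most 3 [10, 13], and this is tight [2]. For lotteries, the optimal worst-case distortion $D^*$ was conjectured to be 2 [11]. This was refuted by Pulyassary and Swamy [16] and by Charikar and Ramakrishnan [6], who showed that $D^*\ge 2.1126$. After a series of improvements [7, 8, 21, 17], the best upper bound is $D^*\le 2.1248$ [3].

A worst-case guarantee can say little about the election at hand. A rule of distortion 3 may return a candidate of distortion nearly 3 when another has distortion nearly 1 [1]. An *instance-optimal* rule minimizes distortion on every profile. Goel, Krishnaswamy and Munagala [11] observed that the best candidate can be found by linear programming, and Pulyassary and Swamy [16] gave a polynomial-size linear program for the best lottery. These programs use every ballot.

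We study how well they can be approximated from a *poll*, that is, a random sample of the ballots. Anagnostides, Fotakis and Patsilinakos [1] considered worst-case guarantees in this model. They obtained distortion $5+\varepsilon$ from $O(\varepsilon^{-2}\log m)$ ballots and $3+\varepsilon$ from $O(\varepsilon^{-2}m)$ ballots. For one fixed metric, a logarithmic sample is known to represent the electorate well [5]. Instance optimality is harder, because it depends on the whole family of consistent metrics, and a poll imposes fewer constraints on a metric than the electorate does.

The table gives our bounds on the best ratio to the instance optimum that can be guaranteed with probability $3/4$. Here $\varepsilon>0$ is fixed, $m$ is large, and the constants $c,C>0$ depend only on $\varepsilon$.

| Number of ballots | Candidate versus best candidate | Lottery versus best lottery |
|---|---|---|
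| $N\le c\log m$ | at least $3-\varepsilon$ | at least $3-\varepsilon$ |
| $C\log m\le N\le c\,m/\log m$ | $9/7\pm\varepsilon$ | between $35/33-\varepsilon$ and $1.36+\varepsilon$ |
| $N\ge Cm$ | at most $1+\varepsilon$ | at most $1+\varepsilon$ |

Thus the sample complexity of near-exact instance optimality is $m$, up to a logarithmic factor. For a single candidate, enlarging the poll from $C\log m$ to $c\,m/\log m$ ballots brings essentially no improvement in the ratio. We also show that $C\log m$ ballots and $m\cdot\mathrm{poly}(1/\varepsilon,\log m)$ time suffice to find a lottery of distortion at most $D^*+\varepsilon$. Instance optimality therefore needs exponentially more ballots than worst-case optimality. We do not determine $D^*$, the exact middle constant for lotteries, or the behavior between $m/\log m$ and $m$ ballots.

The upper bound of $9/7$ comes from showing that a metric fitted to the poll can be replaced, at a controlled cost, by one that has a short description in terms of a single ballot. Such a metric behaves similarly on the whole electorate. For the lower bound, we build a Condorcet cycle whose three members have distortions that depend on distributions a poll cannot tell apart. We use the biased metrics of [6, 7], a sparsification argument from [4, 12], and the moment-matching method from distribution testing [18, 19, 20].

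## 2 Preliminaries

As in [16], we use the language of the 1-median problem. There is a set $\mathcal C$ of clients (voters) and a set $\mathcal F$ of $m\ge2$ facilities (candidates). A profile $\sigma$ gives each client $j$ a strict ranking $\succ_j$ of $\mathcal F$. We write $a\succeq_j b$ if $a\succ_j b$ or $a=b$. A pseudometric $d$ on $\mathcal C\cup\mathcal F$ is *consistent* with $\sigma$ if $a\succ_j b$ implies $d_{aj}\le d_{bj}$.

For a lottery $q$ over $\mathcal F$, let $\mathrm{dist}(q,\sigma)\in[1,\infty]$ be the least $D$ such that
$$\sum_{i\in\mathcal F}q_i\sum_{j\in\mathcal C}d_{ij}\le D\min_{o\in\mathcal F}\sum_{j\in\mathcal C}d_{oj}\qquad\text{for all consistent }d.$$
We identify a facility with the lottery concentrated on it. Let $\mathrm{OPT}_{\rm det}(\sigma)$ and $\mathrm{OPT}_{\rm rand}(\sigma)$ be the least distortion of a facility and of a lottery. Then $\mathrm{OPT}_{\rm det}(\sigma)\le3$ by [10], and $D^*=\sup_\sigma \mathrm{OPT}_{\rm rand}(\sigma)$.

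We write $\Pr_\sigma$ and $\mathbb E_\sigma$ for probability and expectation over a uniformly random client. A *poll* of size $N$ consists of the rankings of $N$ independent random clients, and is itself a profile $\tau$. A *polling rule* is a social choice function (SCF) that sees only $\tau$, may toss coins, and returns a facility or a lottery.

The rule is *$\rho$-competitive* if, for every $\sigma$, its output $q$ satisfies $\mathrm{dist}(q,\sigma)\le\rho\,\mathrm{OPT}(\sigma)$ with probability at least $3/4$. Here $\mathrm{OPT}$ is $\mathrm{OPT}_{\rm det}$ for rules that return a facility, and $\mathrm{OPT}_{\rm rand}$ for rules that return a lottery.

The adversary's problem has a convenient normal form. Let $X=\{x\in[0,1]^{\mathcal F}:\min_i x_i=0\}$. For $x\in X$, define
$$r_j(x)=\max_{a\succeq_j b}(x_a-x_b),\qquad g_j(i,x)=\min_{b:\ i\succeq_j b}x_b,$$
$$R_\sigma(x)=\mathbb E_\sigma\, r_j(x),\qquad G_\sigma(q,x)=\mathbb E_\sigma\sum_i q_i\,g_j(i,x).$$
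Let $\lambda_\sigma(q)$ be the least $\lambda\ge0$ with $G_\sigma(q,x)\le\lambda R_\sigma(x)$ for all $x\in X$, or $\infty$ if there is none.

**Lemma 2.1** ([6, 7]). $\mathrm{dist}(q,\sigma)=1+2\lambda_\sigma(q)$.

*Proof.* Given a consistent $d$ with optimal facility $o$, scale it and put $x_i=d_{io}$. The triangle inequality gives $r_j(x)\le2d_{oj}$ and $d_{ij}\le d_{oj}+g_j(i,x)$. This proves "$\le$".

Conversely, given $x\in X$, put $d_{ij}=r_j(x)/2+g_j(i,x)$. These numbers respect the rankings, and they satisfy $|d_{ij}-x_i|\le r_j(x)/2\le d_{i'j}$ for all $i,i',j$. Hence $d_{ij}\le d_{i'j}+d_{i'j'}+d_{ij'}$, so they extend to a pseudometric by shortest paths. The optimal average cost is $R_\sigma(x)/2$, and the average cost of $q$ exceeds it by $G_\sigma(q,x)$. ∎

In particular, only the distribution of rankings matters, and we regard any rational distribution over rankings as a profile. We will use four elementary properties.

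* **(P1)** $g_j(i,x)\le x_i\le g_j(i,x)+r_j(x)$.
* **(P2)** If $x\le x'\le x+t$ coordinatewise, then $0\le g_j(i,x')-g_j(i,x)\le t$ and $|r_j(x')-r_j(x)|\le t$.
* **(P3)** In computing $\lambda_\sigma(q)$, we may assume that $x_i=1$ for some $i$ in the support of $q$. Indeed, let $h$ be the maximum of $x$ on the support. If $h=0$, then $G_\sigma(q,x)=0$. Otherwise, truncating $x$ at $h$ preserves $G_\sigma(q,x)$ and does not increase $R_\sigma(x)$, and we can then divide by $h$.
* **(P4)** $\lambda_\sigma(q)\ge\sum_i q_i\Pr_\sigma[o\succ i]$ for every facility $o$. To see this, take $x_o=0$ and all other coordinates equal to 1.

## 3 Computing a nearly instance-optimal SCF from a poll

Our rules solve the instance-optimal problem on the poll. To analyze them, we compare the adversary's options on $\sigma$ and on $\tau$.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le 1/12$, $0<\delta\le1/2$ and $N\ge C_0\eta^{-4}\ln(m/\delta)$. With probability at least $1-\delta$, all of the following hold.*

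*(a) For all facilities $a,b$, we have $|\Pr_\tau[a\succ b]-\Pr_\sigma[a\succ b]|\le\eta$.*

*(b) For every lottery $q$ and every $x\in X$, there is $x'\in X$ with*
$$G_\tau(q,x')\ge G_\sigma(q,x)-\eta,\qquad R_\tau(x')\le R_\sigma(x)+\eta.$$

*(c) Let $x\in X$, and let $t$ be the minimum of $r_j(x)$ over the polled clients. There is $x'\in X$ such that, for every lottery $q$,*
$$G_\sigma(q,x')\ge G_\tau(q,x)-\eta,\qquad R_\sigma(x')\le\mathbb E_\tau\min\{1,\,r_j(x)+t\}+\eta.$$

*(d) If moreover $N\ge C_0\eta^{-4}(m+\ln(1/\delta))$, then $|G_\tau(q,x)-G_\sigma(q,x)|\le\eta$ and $|R_\tau(x)-R_\sigma(x)|\le\eta$ for all $q$ and $x$.*

*Proof.* It suffices to obtain errors $O(\eta)$ when $1/\eta$ is an integer. Call $x$ *accurate* if $R(x)$ and all $m$ values $G(i,x)$ differ by at most $2\eta$ between $\sigma$ and $\tau$. These are averages of quantities in $[0,1]$, so Hoeffding's inequality applies to each fixed $x$. We allow failure probability $\delta/4$ for each part.

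Part (a) is a union bound over pairs. For (d), a union bound shows that all vectors in $X\cap\{0,\eta,\dots,1\}^{\mathcal F}$ are accurate, and (P2) extends the estimate to $X$.

For (b), let $k=\eta^{-2}$, and let $Q$ be the set of uniform lotteries on multisets of $k$ facilities. For each $q'\in Q$ and $s\in\{0,\eta,\dots,1\}$, fix a maximizer $x^{q',s}$ of $G_\sigma(q',\cdot)$ over $\{x\in X:R_\sigma(x)\le s\}$. There are at most $m^k(1+1/\eta)$ such vectors, and they do not depend on the poll. So they are all accurate with the required probability.

Now take any $q$, and let $q'$ be the empirical distribution of $k$ independent draws from it. Define the discrepancy of a ranking as the maximum of $|q(S)-q'(S)|$ over its suffixes $S$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], the discrepancy exceeds $z$ with probability at most $2e^{-2kz^2}$, so its expectation is at most $2\eta$. Hence some $q'\in Q$ has average discrepancy at most $4\eta$ in both $\sigma$ and $\tau$.

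For every $y\in X$, the function $g_j(\cdot,y)$ takes values in $[0,1]$ and is nondecreasing along $j$'s ranking. Therefore $|G(q,y)-G(q',y)|\le4\eta$ in both profiles. Given $x$, round $R_\sigma(x)$ up to a multiple $s$ of $\eta$, and put $x'=x^{q',s}$. Then $R_\tau(x')\le R_\sigma(x)+3\eta$, and
$$G_\tau(q,x')\ge G_\sigma(q',x')-6\eta\ge G_\sigma(q',x)-6\eta\ge G_\sigma(q,x)-10\eta.$$

For (c), we associate a set $Y_j\subseteq X$ with each polled client $j$. Its members are obtained by taking a vector in $\{0,\eta,\dots,1\}^{\mathcal F}$ that is nondecreasing along $j$'s ranking, and resetting one coordinate to 0. We have $|Y_j|\le m(m+1)^{1/\eta}$. The other $N-1$ ballots are independent of $Y_j$, and ballot $j$ changes any average by at most $1/N\le\eta$. So all members of $\bigcup_jY_j$ are accurate, except with probability at most
$$2N(m+1)^{2+1/\eta}e^{-2(N-1)\eta^2}\le\delta/4.$$

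Given $x$ with $x_o=0$, choose a polled client $j^*$ with $r_{j^*}(x)=t$, and put
$$y_i=\max\{x_a:a\succeq_{j^*}i\}.$$
Then $y$ is nondecreasing along the ranking of $j^*$, and $x\le y\le x+t$. Round $y$ up to multiples of $\eta$ and reset coordinate $o$ to 0. The result $x'$ lies in $Y_{j^*}$ and satisfies $x\le x'\le x+t+\eta$. By (P2), every client has $g_j(i,x')\ge g_j(i,x)$ and $r_j(x')\le\min\{1,r_j(x)+t\}+\eta$. Since $x'$ is accurate, (c) follows. ∎

The next lemma turns these additive errors into bounds on distortion.

**Lemma 3.2.** *Let $\mu,\nu$ be profiles, $\kappa\in\{1,2\}$, $K\ge1$ and $\eta\le1/(4K)$. Suppose that for all $q$ and $x\in X$ there is $x'\in X$ with*
$$G_\nu(q,x')\ge G_\mu(q,x)-\eta,\qquad R_\nu(x')\le\kappa R_\mu(x)+\eta.$$
*If $\lambda_\nu(i)\le K$ for every $i$ in the support of $q$, then $\lambda_\mu(q)\le\kappa\lambda_\nu(q)+12K^2\eta$.*

*Proof.* By linearity $\lambda_\nu(q)\le K$, so the hypothesis gives
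$$G_\mu(q,x)\le\kappa\lambda_\nu(q)R_\mu(x)+2K\eta.\tag{1}$$
By (P3), assume that $x_i=1$ for some $i$ in the support. Applying (P1), and then (1) with $i$ in place of $q$, gives
$$1\le G_\mu(i,x)+R_\mu(x)\le3KR_\mu(x)+\tfrac12.$$
Thus $R_\mu(x)\ge1/(6K)$, and the last term of (1) is at most $12K^2\eta R_\mu(x)$. ∎

Lemma 3.1(b) supplies this hypothesis for $(\mu,\nu,\kappa)=(\sigma,\tau,1)$. Part (c) supplies it for $(\tau,\sigma,2)$, since $t\le R_\tau(x)$. Part (d) supplies it for $(\tau,\sigma,1)$.

### 3.1 Choosing a single facility

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is $C=\mathrm{poly}(1/\varepsilon)$ such that the following holds for every profile $\sigma$ and every $\delta\in(0,1/2]$. Let $D=\mathrm{OPT}_{\rm det}(\sigma)$, and let $\hat\imath$ be a facility of least distortion in the poll.*

*(i) If $N\ge C\ln(m/\delta)$, then with probability at least $1-\delta$,*
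$$\mathrm{dist}(\hat\imath,\sigma)\le\min\Big\{3,\frac{3D+1}{5-D}\Big\}+\varepsilon\le\frac97D+\varepsilon.$$

*(ii) If $N\ge C(m+\ln(1/\delta))$, then $\mathrm{dist}(\hat\imath,\sigma)\le D+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 3.1 with $\eta=\varepsilon/48$. Let $i^*$ be a facility of least distortion in $\sigma$, and put $\lambda=\lambda_\sigma(i^*)=(D-1)/2\le1$. Since $\lambda_\tau(\hat\imath)\le1$, Lemma 3.2 gives
$$\lambda_\sigma(\hat\imath)\le\lambda_\tau(\hat\imath)+12\eta\le\min\{1,\lambda_\tau(i^*)\}+12\eta.\tag{2}$$
In case (ii), Lemma 3.2 also gives $\lambda_\tau(i^*)\le\lambda+12\eta$, and we are done. In case (i), inequality (2) suffices if $D\ge7/3$. So assume that $\lambda\le2/3$.

We bound $\lambda_\tau(i^*)$. Take $x\in X$ with $x_{i^*}=1$ and $x_o=0$. Write $G=G_\tau(i^*,x)$, $R=R_\tau(x)$ and $s=\Pr_\tau[o\succ i^*]$, and let $t$ be as in Lemma 3.1(c). By (P4) and Lemma 3.1(a), we have $s\le\lambda+\eta$.

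A client who prefers $i^*$ to $o$ has $r_j(x)=1$ and $g_j(i^*,x)=0$. Hence $G\le s$ and $R\ge1-s+st$, and so
$$\mathbb E_\tau\min\{1,r_j(x)+t\}\le R+st\le2R-(1-s).$$
Lemma 3.1(c) now gives $G-\eta\le\lambda(2R-(1-s)+\eta)$. Moreover,
$$\lambda(1-s)=(1-\lambda)s+(\lambda-s)\ge(1-\lambda)G-\eta.$$
Together these imply $(2-\lambda)G\le2\lambda R+3\eta$. Since $R\ge1-s\ge1/4$, we obtain
$$\lambda_\tau(i^*)\le\frac{2\lambda}{2-\lambda}+9\eta.$$
The first inequality in (i) follows from (2), because $1+\frac{4\lambda}{2-\lambda}=\frac{3D+1}{5-D}$. For $1\le D\le7/3$, the second is equivalent to $(3D-1)(3D-7)\le0$. ∎

The facility $\hat\imath$ can be found in time polynomial in $m$ and $N$ using the linear programs of [11].

### 3.2 Choosing a lottery

An optimal lottery may put a little weight on facilities of very large distortion, which Lemma 3.2 does not allow. Jia and Peng [12] meet the same obstacle for a particular rule. The following lemma removes it for all lotteries.

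Fix $\theta\in(0,1)$, a profile $\mu$, and a facility $i^*$ with $\lambda_\mu(i^*)\le1$. Call $i$ *viable* in $\mu$ if $i=i^*$ or $\Pr_\mu[i\succ i^*]\ge\theta$. Put $K=2+1/\theta$ and $\lambda^*_\mu=\min_q\lambda_\mu(q)$.

**Lemma 3.4.** *If $i$ is viable, then $x_i\le KR_\mu(x)$ for all $x\in X$, and hence $\lambda_\mu(i)\le K$. Moreover, some lottery $q$ over the viable facilities has $\lambda_\mu(q)\le\lambda_\mu^*+2\theta$.*

*Proof.* Averaging (P1) gives $x_{i^*}\le2R_\mu(x)$. For viable $i$ we have $R_\mu(x)\ge\theta(x_i-x_{i^*})$, which proves the first claim.

If $i$ is not viable, then all but a $\theta$ fraction of the clients have $g_j(i^*,x)\le g_j(i,x)$. The others have $g_j(i^*,x)\le x_{i^*}$. Thus $G_\mu(i^*,x)\le G_\mu(i,x)+2\theta R_\mu(x)$. So we may take an optimal lottery and move its weight on non-viable facilities to $i^*$. ∎

**Theorem 3.5.** *For every $\varepsilon\in(0,1)$ there are $C=\mathrm{poly}(1/\varepsilon)$ and a polling rule that returns a lottery $\hat q$ using $m\cdot\mathrm{poly}(N,1/\varepsilon,\log m)$ arithmetic operations, such that the following holds for every $\sigma$ and every $\delta\in(0,1/2]$.*

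*(i) If $N\ge C\ln(m/\delta)$, then with probability at least $1-\delta$,*
$$\mathrm{dist}(\hat q,\sigma)\le\min\{D^*,\ 2\,\mathrm{OPT}_{\rm rand}(\sigma)-1\}+\varepsilon\le1.36\,\mathrm{OPT}_{\rm rand}(\sigma)+\varepsilon.$$

*(ii) If $N\ge C(m+\ln(1/\delta))$, then $\mathrm{dist}(\hat q,\sigma)\le\mathrm{OPT}_{\rm rand}(\sigma)+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\theta=\varepsilon/18$, and apply Lemma 3.1 with $\eta=\theta/(12K^2)$. The rule returns a lottery $\hat q$ over the facilities viable in $\tau$, with $\lambda_\tau(\hat q)\le\lambda^*_\tau+3\theta$. Such a lottery can be obtained from the linear program of [16] and Lemma 3.4. Appendix B shows how to find one in the stated time.

Lemma 3.2 gives $\lambda_\sigma(\hat q)\le\lambda_\tau^*+4\theta$. Since $\tau$ is a profile, $1+2\lambda^*_\tau\le D^*$. Next, apply Lemma 3.4 to $\sigma$, and apply Lemma 3.2 to the resulting lottery. This gives
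$$\lambda^*_\tau\le\kappa(\lambda_\sigma^*+2\theta)+\theta\le\kappa\lambda^*_\sigma+5\theta,$$
with $\kappa=2$ in case (i) and $\kappa=1$ in case (ii). Lemma 2.1 now yields (ii) and the first inequality in (i).

Finally, $\min\{D^*,2D-1\}/D\le2D^*/(D^*+1)$ for all $D\ge1$. This is less than $1.36$ because $D^*\le2.1248$ [3]. ∎

## 4 Lower bounds for polling rules

Fix a small $\gamma>0$. Throughout this section, $O(\gamma)$ hides only absolute constants, and $m$ is large in terms of $\gamma$.

Let $P$ be a distribution on a finite set $M$ whose probabilities are rational and at most $\gamma$. Call $P$ *flat* if it is within total variation distance $\gamma$ of uniform. Call it *spiky* if $P(S)\ge1-\gamma$ for some $S\subseteq M$ with $|S|\le\gamma|M|$. The next lemma is a version of the moment-matching bounds of [18, 19, 20]. We prove it in Appendix A.

**Lemma 4.1.** *For every $\gamma\in(0,1/2)$ there is $c>0$ such that the following holds for all large $k$. On a set of size $k$, there are a prior over flat distributions and a prior over spiky distributions with this property. Draw $P$ from one of the priors, and then draw $N\le ck/\ln k$ independent samples from $P$. The two resulting laws of the samples are within total variation distance $\gamma$.*

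### 4.1 A lower bound for choosing a single facility

**Theorem 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, no polling rule that returns a facility and uses $N\le cm/\ln m$ ballots is $(9/7-\varepsilon)$-competitive.*

*Proof.* Indices are taken modulo 3. The facilities are $a_0,a_1,a_2$ and four blocks $O_0,O_1,O_2,M$, each of size at least $\lfloor(m-3)/4\rfloor$. Given distributions $P_0,P_1,P_2$ on $M$, each flat or spiky, we define a profile by describing a random client.

The client independently draws a uniform *type* $t\in\{0,1,2\}$, a uniform $u\in M$, and $v_s\sim P_s$ for $s=0,1,2$. Her ranking is
$$u\succ O_{t+2}\succ a_t\succ v_t\succ O_{t+1}\succ M'\succ a_{t+1}\succ v_{t+1}\succ O_t\succ a_{t+2}\succ v_{t+2},$$
where $M'=M\setminus\{u,v_0,v_1,v_2\}$. Each block is ordered by an independent, uniformly random cyclic shift of a fixed order, and $M'$ inherits the order of $M$. If $u,v_0,v_1,v_2$ are not distinct, she uses an arbitrary fixed ranking instead. This has probability at most $6\gamma$ and is absorbed in the error terms below.

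**Claim 1.** *Every facility $b\notin\{a_0,a_1,a_2\}$ has $\lambda_\sigma(b)\ge1-O(\gamma)$.*

Let $b^-$ be the cyclic predecessor of $b$ in its block. Then $b^-\succ b$, unless the shift starts at $b$ or one of $b,b^-$ is among $u,v_0,v_1,v_2$. These events have probability $O(\gamma)$, so (P4) applies.

**Claim 2.** *If $P_0$ is flat, then $\lambda_\sigma(a_0)\le2/3+O(\gamma)$.*

Take $x\in X$ with $x_{a_0}=1$ and $x_o=0$, and let $\bar x$ be the average of $x$ over $M$. If $o\in O_2$, then clients of type 2 prefer $a_0$ to $o$. Otherwise, clients of type 0 prefer $a_0$ to $o$ unless $u=o$. In either case there is a type whose clients have $g_j(a_0,x)=0$ and $r_j(x)=1$, except with probability $O(\gamma)$. In particular, $R_\sigma(x)\ge1/3-O(\gamma)$.

Clients of the other two types have $g_j(a_0,x)\le x_{v_0}$. Since $P_0$ is flat,
$$G_\sigma(a_0,x)\le\tfrac23\bar x+O(\gamma).$$
Each client ranks her own $u$ first, so $r_j(x)\ge x_u$ and $R_\sigma(x)\ge\bar x-O(\gamma)$. The claim follows from (P3).

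**Claim 3.** *If $P_0$ is flat and $P_1,P_2$ are spiky, then $\lambda_\sigma(a_1)\ge1-O(\gamma)$.*

Let $S$ be the union of the two sets witnessing that $P_1$ and $P_2$ are spiky. Set $x=0$ on $O_1$, set $x=\frac12$ on $O_2\cup\{a_0\}\cup(M\setminus S)$, and set $x=1$ elsewhere. With probability $1-O(\gamma)$, we have $u,v_0\notin S$ and $v_1,v_2\in S$. The values of $x$ along the rankings of types 0 and 2 are then
$$\begin{array}{c|ccccccccccc}
\text{type }0&u&O_2&a_0&v_0&O_1&M'&a_1&v_1&O_0&a_2&v_2\\
x&\frac12&\frac12&\frac12&\frac12&0&\frac12\text{ or }1&1&1&1&1&1\\[4pt]\hline
\text{type }2&u&O_1&a_2&v_2&O_0&M'&a_0&v_0&O_2&a_1&v_1\\
x&\frac12&0&1&1&1&\frac12\text{ or }1&\frac12&\frac12&\frac12&1&1
\end{array}$$
In neither ranking does a 1 precede a 0, so $r_j(x)\le\frac12$. In both, every value from $a_1$ onward is 1, so $g_j(a_1,x)=1$. Therefore
$$G_\sigma(a_1,x)\ge\tfrac23-O(\gamma),\qquad R_\sigma(x)\le\tfrac23\cdot\tfrac12+\tfrac13+O(\gamma)=\tfrac23+O(\gamma),$$
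which proves the claim.

Now consider three experiments. In experiment $t$, we draw $P_t$ from the flat prior of Lemma 4.1 and the other two distributions from the spiky prior, all independently. We then poll the resulting profile. The poll is a function of $N$ samples from each $P_s$ and of independent randomness. So, for suitable $c$, the laws of the rule's output in any two experiments are within total variation distance $2\gamma$.

Let $E_t$ be the event that the output is neither $a_t$ nor $a_{t+2}$. The three claims remain valid when all indices are shifted. Hence in experiment $t$ we have $\mathrm{OPT}_{\rm det}\le7/3+O(\gamma)$, while on $E_t$ the output has distortion at least $3-O(\gamma)$.

Every output lies in one of $E_0,E_1,E_2$. So for some $t$, the event $E_t$ has probability at least $1/3-2\gamma>1/4$ in experiment $t$. The same bound then holds for some fixed profile in that experiment. Taking $\gamma$ small in terms of $\varepsilon$ completes the proof. ∎

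### 4.2 A lower bound for choosing a lottery

**Theorem 4.3.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, no polling rule that returns a lottery and uses $N\le cm/\ln m$ ballots is $(35/33-\varepsilon)$-competitive.*

*Proof.* The facilities are $a_0,a_1$ and two blocks $M_0,M_1$, each of size at least $\lfloor(m-2)/2\rfloor$. Let $P_t$ be a flat or spiky distribution on $M_t$. A client draws a uniform type $t\in\{0,1\}$. She then independently draws uniform $u,u'\in M_t$ and $v,v'\sim P_t$, and ranks
$$u\succ a_{1-t}\succ v'\succ u'\succ M_t\setminus\{u,u',v,v'\}\succ a_t\succ v\succ M_{1-t}.$$
The blocks are listed in fixed orders, and coincidences among the four draws are handled as before. The sets $F_t=\{a_t\}\cup M_{1-t}$, for $t=0,1$, partition $\mathcal F$.

Suppose first that $P_t$ is spiky, with witness $S$. Set $x=0$ on $a_{1-t}$, set $x=\frac12$ on $M_t\setminus S$, and set $x=1$ elsewhere. A client of type $t$ with $u\notin S$ and $v\in S$ has $r_j(x)\le\frac12$, and has $g_j(i,x)=1$ for all $i\in F_t$. Thus $R_\sigma(x)\le\frac34+O(\gamma)$ and $G_\sigma(q,x)\ge\frac12q(F_t)-O(\gamma)$. Consequently,
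$$\lambda_\sigma(q)\ge\tfrac23\,q(F_t)-O(\gamma)\qquad\text{for every lottery }q.\tag{3}$$

Next we bound $\lambda_\sigma(q)$ from above for $q$ supported on $\{a_0,a_1\}$. Take $x\in X$ with $\max\{x_{a_0},x_{a_1}\}=1$ and $x_o=0$. Choose $t$ so that $o\in\{a_{1-t}\}\cup M_t$. Let $\bar x$ be the average of $x$ over $M_t$, let $y=\mathbb E_{v\sim P_t}x_v$, and let $h=\min\{x_{a_t},y\}$. Outside an event of probability $O(\gamma)$, the following hold.

* A client of type $1-t$ has $a_0\succeq_j o$ and $a_1\succeq_j o$. So $g_j(a_0,x)=g_j(a_1,x)=0$ and $r_j(x)=1\ge h$.
* A client of type $t$ has $g_j(a_{1-t},x)=0$ and $g_j(a_t,x)\le\min\{x_{a_t},x_v\}$. She also has $r_j(x)\ge\max\{x_u,\,x_{v'}-x_{u'}\}$.

Hence $G_\sigma(q,x)\le\frac12q_{a_t}h+O(\gamma)$ and $R_\sigma(x)\ge\frac12-O(\gamma)$. The mean of $r_j(x)$ over type $t$ is at least $\max\{\bar x,y-\bar x\}-O(\gamma)$. This is always at least $h/2-O(\gamma)$, and it is at least $h-O(\gamma)$ if $P_t$ is flat. It follows that
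$$\frac{G_\sigma(q,x)}{R_\sigma(x)}\le\begin{cases}\frac12q_{a_t}+O(\gamma)&\text{if $P_t$ is flat,}\\[2pt] \frac23q_{a_t}+O(\gamma)&\text{if $P_t$ is spiky.}\end{cases}$$

In experiment $t$, draw $P_t$ from the spiky prior and, independently, $P_{1-t}$ from the flat prior. The lottery with weight $3/7$ on $a_t$ and $4/7$ on $a_{1-t}$ has $\lambda_\sigma\le2/7+O(\gamma)$. So $\mathrm{OPT}_{\rm rand}\le11/7+O(\gamma)$. By (3), an output with $q(F_t)\ge1/2$ has distortion at least $5/3-O(\gamma)$.

Every lottery has $q(F_t)\ge1/2$ for some $t$, and the outputs in the two experiments are within total variation distance $2\gamma$. So on some profile the ratio is at least $35/33-O(\gamma)$ with probability at least $1/2-\gamma$. ∎

### 4.3 A lower bound for small polls

**Theorem 4.4.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, no polling rule using $N\le c\ln m$ ballots is $(3-\varepsilon)$-competitive, whether it returns a facility or a lottery.*

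*Proof.* Let $\sigma_o$ be uniform over the rankings that place $o$ in the first $\lceil\gamma m\rceil$ positions. Any other facility is preferred to $o$ with probability at most $\gamma$. So every $x\in X$ with $x_o=1$ has $G_{\sigma_o}(o,x)\le\gamma$ and $R_{\sigma_o}(x)\ge1-\gamma$. Thus $\mathrm{dist}(o,\sigma_o)\le1+O(\gamma)$. On the other hand, (P4) gives $\lambda_{\sigma_o}(q)\ge(1-\gamma)(1-q_o)$ for every $q$.

Each poll is at most $\gamma^{-N}$ times as likely under $\sigma_o$ as under uniformly random rankings. The weights of the output sum to 1, so for some $o$ the expected value of $q_o$ under $\sigma_o$ is at most $\gamma^{-N}/m$. For $N\le\ln m/(2\ln(1/\gamma))$, this is at most $m^{-1/2}$. By Markov's inequality, the output then has distortion at least $3-O(\gamma)$ with probability $1-o(1)$. ∎

## A Proof of Lemma 4.1

Put $\beta=\gamma/4$, $L=\lceil\ln k\rceil$ and $B=1+2L^2/\beta^2$. Asymptotic notation refers to $k\to\infty$ with $\gamma$ fixed.

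**Matching moments.** By the Markov brothers' inequality, a polynomial $f$ of degree at most $L$ satisfies $\|f'\|\le\frac{2L^2}{B-1}\|f\|$ in the supremum norm on $[1,B]$. Hence $|f(1)-f(1/\beta)|\le\beta\|f\|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[1,B]$, of total variation norm at most $\beta$, such that
$$\int f\,d\nu=(1-\beta)\big(f(1)-f(1/\beta)\big)\qquad\text{whenever }\deg f\le L.$$

Define random variables $U,V\in[0,B]$ as follows.

* The law of $U$ is the sum of a mass $1-\beta$ at 1 and the measure $\nu^-(dz)/z$, with the remaining mass at 0.
* The law of $V$ is the sum of a mass $(1-\beta)\beta$ at $1/\beta$ and the measure $\nu^+(dz)/z$, with the remaining mass at 0.

Then $\mathbb E[Uf(U)]=\mathbb E[Vf(V)]$ whenever $\deg f\le L$. So the first $L$ moments agree, and the common mean lies in $[1-\beta,1]$. Also, $(1-\beta)\beta\le\Pr[V=1/\beta]\le\beta$.

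**The priors.** Draw $W_1,\dots,W_k$ independently, all distributed as $U$ or all as $V$, and let $P$ be proportional to $W$. Since $B=O(\log^2k)$, Chebyshev's inequality shows that the following hold with probability $1-o(1)$.

* In both cases, $(1-2\beta)k\le\sum_aW_a\le(1+\beta)k$. In particular, $\max_aP_a=o(1)$.
* In the first case, at least $(1-2\beta)k$ weights equal 1. So $P$ is within total variation distance $3\beta$ of uniform.
* In the second case, the set $S=\{a:W_a=1/\beta\}$ has size between $(1-2\beta)\beta k$ and $2\beta k$. So $P(S)\ge1-3\beta$.

Condition on these events, and replace $P$ by a rational distribution within total variation distance $k^{-2}$. This gives priors over flat and over spiky distributions. For $N\le k$, these two modifications change the law of the samples by $o(1)$.

**Indistinguishability.** Let $\alpha=L/(2e^3B)=\Theta(1/\ln k)$. Given the unconditioned weights, draw independent counts $Z_a\sim\mathrm{Poisson}(\alpha W_a)$. Then
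$$\Pr[Z_a=z]=\sum_{y\ge0}\frac{(-1)^y\alpha^{y+z}\,\mathbb E[W_a^{y+z}]}{y!\,z!}.$$
The terms with $y+z\le L$ are the same in both cases. So the $\ell_1$ distance between the two laws of $Z_a$ is at most
$$\sum_{n>L}\frac{(2\alpha B)^n}{n!}\le\sum_{n>L}\Big(\frac{2e\alpha B}{n}\Big)^n\le\sum_{n>L}e^{-2n}\le k^{-2}.$$
The two laws of $(Z_1,\dots,Z_k)$ are therefore within total variation distance $1/k$.

List $Z_a$ copies of each $a$ in uniformly random order. Given the weights and the length of the list, its entries are independent samples from $P$. The length is at least $\alpha k/4$ with probability $1-o(1)$. So for $N\le\alpha k/4$, a single procedure applied to the counts simulates the $N$ samples in both cases, with error $o(1)$. The two laws of the samples are thus within distance $o(1)$. ∎

## B Solving the poll in time nearly linear in $m$

We show how to find the lottery used in Theorem 3.5 with $m\cdot\mathrm{poly}(N,1/\theta,\log m)$ arithmetic operations. Here $\tau$ may be any profile with $N$ clients, and we omit the subscript $\tau$ from $G$ and $R$.

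Plurality Veto [13] finds a facility of distortion at most 3 in time $O(Nm)$, and the viable facilities can then be listed in the same time. Let $\lambda^\circ\le1$ be the least value of $\lambda_\tau(q)$ over lotteries on viable facilities. By Lemma 3.4, it suffices to find such a lottery with $\lambda_\tau(q)\le\lambda^\circ+\theta$. Let $\eta$ be a sufficiently small multiple of $\theta/K$, with $1/\eta$ an integer.

**Reduction to the adversary's problem.** For each $\lambda\in\{0,\eta,\dots,1\}$, consider the zero-sum game with payoff
$$f(q,x)=G(q,x)-\lambda R(x)\in[-1,1].$$
The minimizer chooses a lottery on the viable facilities, and the maximizer chooses $x\in X$. The value is at most 0 if $\lambda\ge\lambda^\circ$.

Suppose that we have an oracle that maximizes $f(q,\cdot)$ to within $O(\eta)$. The multiplicative weights method [9] then finds a lottery within $O(\eta)$ of the value in $O(\eta^{-2}\log m)$ rounds. Each round takes one oracle call and $O(Nm)$ further operations.

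Take the least $\lambda$ for which the oracle confirms that the resulting lottery has $\max_xf(q,x)=O(\eta)$. Then $\lambda\le\lambda^\circ+\eta$. By Lemma 3.4, $R(x)\ge1/K$ whenever $x_i=1$ for a viable $i$. So (P3) gives $\lambda_\tau(q)\le\lambda+O(K\eta)\le\lambda^\circ+\theta$.

**The oracle.** Fix a facility $o$ and a vector $\ell\in[\eta,1]^N$. Form a directed multigraph on $\mathcal F$ with an arc $a\to b$ of length $\ell_j$ whenever $a\succeq_jb$. Let $x^{o,\ell}_a$ be the minimum of 1 and the distance from $a$ to $o$.

We have $r_j(x^{o,\ell})\le\ell_j$ for all $j$. Conversely, $x\le x^{o,\ell}$ for every $x\in X$ that has $x_o=0$ and $r_j(x)\le\ell_j$ for all $j$. So, up to an error of $\eta$, it suffices to maximize
$$\varphi_o(\ell)=G(q,x^{o,\ell})-\frac\lambda N\sum_j\ell_j$$
over $o$ and $\ell$.

Below we compute, for any given $o$ and $\ell$, an affine function $A\ge\varphi_o$ with $A(\ell)\le\varphi_o(\ell)+\eta$ and with gradient of norm at most $1+1/\eta$. This takes $\mathrm{poly}(N/\eta)$ operations. Run projected gradient ascent on these affine functions for $O(N\eta^{-4})$ steps. By the regret bound of [22], the average of the values $A(\ell)$ at the iterates is at least $\max\varphi_o-\eta$. The iterate with the largest such value therefore maximizes $\varphi_o$ to within $2\eta$. Doing this for every $o$ takes $m\cdot\mathrm{poly}(N/\eta)$ operations.

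**Computing $A$.** Once per oracle call, we tabulate the prefix sums of $q$ along every ranking. We also tabulate $T(k,j,p)$, the worst position in $j$'s ranking held by one of $k$'s top $p$ facilities. This takes $O(N^2m)$ operations.

Round $\ell$ up to a vector $\tilde\ell$ of multiples of $\eta^2$. A path of length less than 1 has fewer than $1/\eta$ arcs, so
$$x^{o,\ell}\le x^{o,\tilde\ell}\le x^{o,\ell}+\eta.$$
For $t\in\{0,\eta^2,\dots,1-\eta^2\}$, let $I_t$ be the set of facilities within $\tilde\ell$-distance $t$ of $o$. Let $p_j(t)$ be the worst position of a member of $I_t$ in $j$'s ranking.

By considering the first arc of a path, we see that $I_t$ consists of $o$ and, for each client $k$ with $\tilde\ell_k\le t$, the top $p_k(t-\tilde\ell_k)$ facilities of $k$. Thus $p_j(0)$ is the position of $o$, and
$$p_j(t)=\max\Big\{p_j(0),\ \max_{k:\ \tilde\ell_k\le t}T\big(k,j,p_k(t-\tilde\ell_k)\big)\Big\}.$$
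The maximizing choices also give a walk to $o$ from the facility in position $p_j(t)$. This walk has $\tilde\ell$-length at most $t$, and hence at most $1/\eta$ arcs.

Put $p_j(-\eta^2)=0$. The facilities $i$ whose position for $j$ lies in $(p_j(t-\eta^2),\,p_j(t)]$ have $g_j(i,x^{o,\tilde\ell})=t$. For these facilities, bound $g_j$ by the length of the walk, viewed as a linear function of the arc lengths. For positions after $p_j(1-\eta^2)$, use the constant bound 1.

These bounds hold for every choice of arc lengths, and at $\ell$ they exceed the true values by at most $\eta$. Weight them by $q$ using the prefix sums, average over $j$, and subtract $\frac\lambda N\sum_j\ell_j$. The result is the required function $A$.

For the best pair $(o,\ell)$, the oracle returns $x^{o,\tilde\ell}$, which satisfies $f(q,x^{o,\tilde\ell})\ge\varphi_o(\ell)-\eta^2$. It can be read off from the sets $I_t$ in $m\cdot\mathrm{poly}(N/\eta)$ operations. ∎
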